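# A Short Convergence Proof for an SQP Algorithm with a Two Parameter Exact Penalty Function

Claude

*Autonomous unpublished manuscript*

## Abstract

A short direct proof is given of the global convergence theorem for a sequential quadratic programming algorithm with a two parameter $\ell_\infty$ exact penalty function. The problem functions are only assumed to be continuously differentiable. If the positive definite Hessian approximations are bounded and the penalty parameters change finitely often, then every cluster point of the iterates is a critical point of the final penalty function. The result is obtained by taking limits in one inequality between values of the penalty function. The original assumption that the iterates are bounded is not needed.

## 1 Introduction

This note concerns the Sequential Quadratic Programming (SQP) algorithm analysed in [1] for the nonlinear programme

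$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)\le 0. \tag{1}$$

**Assumption 1.1** *The functions $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are of class $C^1$.*

The main result of [1], its Theorem 3.1, is proved there by contradiction. Convergent subsequences of iterates, matrices and search directions are extracted, the limiting direction is shown to solve a limiting subproblem, and the step lengths are then bounded away from zero.

The proof below holds one *trial* step length fixed while the iteration count tends to infinity. As a result, nothing need be known about the limiting behaviour of the matrices, directions, subproblems or accepted step lengths.

The composite notation is that of Burke [3]. The use of a uniform bound on the model error follows Ochs, Fadili and Brox [7] and Malitsky and Ochs [5], which are the closest earlier works. No result from these papers is assumed. The proofs are compared in Section 4.

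## 2 The Penalty Function Problem

For parameters $\mu>0$ and $\nu\ge0$, the penalty function is

$$\Phi(x)=f(x)+\mu\theta(x)+\tfrac12\nu\theta(x)^2,\qquad \theta(x)=\max\{0,c_1(x),\dots,c_m(x)\}.$$

Let $F=(f,c)$, with Jacobian $J$. Then $\Phi=h\circ F$, where

$$h(y_0,\dots,y_m)=y_0+\mu g(y)+\tfrac12\nu g(y)^2,\qquad g(y)=\max\{0,y_1,\dots,y_m\}.$$

Since $g$ is non-negative, convex and Lipschitz, $h$ is convex and is Lipschitz on bounded sets.

**Definition 2.1** *The point $x$ is called critical for $\Phi$ when*

$$D_u\Phi(x)=\lim_{s\to0^+}\frac{\Phi(x+su)-\Phi(x)}{s}\ \ge\ 0\qquad\text{for every }u\in\mathbb R^n .$$

Given a positive definite matrix $H$, the algorithm models $\Phi(x+p)$ by

$$\Psi(x,H;p)=h\big(F(x)+J(x)p\big)+\tfrac12p^THp .$$

This function is strictly convex in $p$, and $\Psi(x,H;0)=\Phi(x)$. Its accuracy along an arc is described by the following lemma. Unmarked norms are Euclidean norms or the induced matrix norms.

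**Lemma 2.2** *Fix $\mu$, $\nu$ and $R>0$. There is a function $\omega\ge0$, with $\omega(\alpha)\to0$ as $\alpha\to0^+$, such that*

$$\big|\Phi(x+\alpha p+\alpha^2t)-\Psi(x,H;\alpha p)\big|\le\alpha\,\omega(\alpha) \tag{2}$$

*whenever $0<\alpha\le1$ and $\|x\|,\|p\|,\|t\|,\|H\|\le R$.*

**Proof.** Differentiating $F$ along the arc gives

$$F(x+\alpha p+\alpha^2t)-\big[F(x)+\alpha J(x)p\big]=\int_0^\alpha\big[J(x+sp+s^2t)(p+2st)-J(x)p\big]\,ds .$$

The integrand is continuous in $(s,x,p,t)$, which ranges over a compact set, and it vanishes at $s=0$. By uniform continuity, the maximum $e(\alpha)$ of its norm over the part of this set where $s\le\alpha$ tends to zero with $\alpha$. The two points subtracted on the left lie in a bounded set depending only on $R$. If $L$ is a Lipschitz constant for $h$ on that set, then (2) holds with $\omega(\alpha)=Le(\alpha)+\tfrac12\alpha R^3$. ∎

With $t=0$, the bound (2) and the convexity of $\Psi$ also show that the limit in Definition 2.1 exists.

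At iteration $k$, write $\Psi^{(k)}(p)=\Psi(x^{(k)},H^{(k)};p)$ and $\theta^{(k)}=\theta(x^{(k)})$. As in [1], directions are confined to a fixed box $B=\{p:\|p\|_\infty\le M\}$, where $M>0$. Minimising $\Psi^{(k)}$ over $B$ is equivalent to solving the convex quadratic programme

$$\begin{aligned}\min_{p\in B,\ \zeta\ge0}\quad& p^T\nabla f(x^{(k)})+\tfrac12p^TH^{(k)}p+\mu\zeta+\tfrac12\nu\zeta^2\\ \text{subject to}\quad& c_i(x^{(k)})+p^T\nabla c_i(x^{(k)})\le\zeta,\qquad i=1,\dots,m.\end{aligned} \tag{3}$$

For a direction $p^{(k)}$ and a correction $t^{(k)}$, the predicted decrease and the search arc are

$$\Delta^{(k)}=\Psi^{(k)}(0)-\Psi^{(k)}(p^{(k)}),\qquad q^{(k)}(\alpha)=\alpha p^{(k)}+\alpha^2t^{(k)} .$$

The sufficient descent test is

$$\Phi(x^{(k)})-\Phi\big(x^{(k)}+q^{(k)}(\alpha)\big)\ge\rho\,\alpha\,\Delta^{(k)} . \tag{4}$$

The algorithm of [1] is restated next. Choices which do not affect the proof are left free.

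**Algorithm A.**

1. **Initialization.** Choose $x^{(1)}$, a positive definite $H^{(1)}$, and initial values of $\mu$ and $\nu$. Fix constants $0<\rho<1$, $\ 0<\theta_{\rm crossover}<\theta_{\rm cap}$, and $\kappa_3,\kappa_4>1$.

2. **Direction.** Obtain $p^{(k)}$ from (3), adding the cap $\zeta\le\theta^{(k)}$ when $\theta^{(k)}>\theta_{\rm cap}$. If the cap is active, with multiplier $\lambda_{\rm cap}$, apply rule (5) below with $\Lambda=\mu+\nu\theta^{(k)}+|\lambda_{\rm cap}|$ and solve again.

3. **Full step.** If (4) holds with $\alpha=1$ and $t^{(k)}=0$, keep these values, put $\alpha^{(k)}=1$, and go to step 6.

4. **Correction.** Compute $t^{(k)}$ with $\|t^{(k)}\|\le\|p^{(k)}\|$. In [1] this is a correction of Mayne–Polak type [6], replaced by zero if it is too long.

5. **Arc search.** Let $\alpha^{(k)}$ be the first of $1,\frac12,\frac14,\dots$ to satisfy (4). The value $1$ is skipped if $t^{(k)}=0$.

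6. **Updates.** Put $x^{(k+1)}=x^{(k)}+q^{(k)}(\alpha^{(k)})$ and choose a positive definite $H^{(k+1)}$. Let $\Lambda$ be the $\ell_1$ norm of a Lagrange multiplier estimate. When $\theta^{(k)}\le\theta_{\rm crossover}$, the parameter $\mu$ may be raised. Otherwise the rule is
$$\text{if }\ \mu+\nu\theta^{(k)}<\kappa_3\Lambda,\ \text{ replace $\nu$ by }\ (\kappa_4\Lambda-\mu)/\theta^{(k)}. \tag{5}$$
Increase $k$ by one and return to step 2.

In an iteration where step 2 changes a parameter, steps 3 and 5 also require that $\theta$ does not increase. The stopping test is omitted, since the theorem concerns infinite sequences of iterates.

An active cap always changes $\nu$. Indeed, in that case $\Lambda\ge\mu+\nu\theta^{(k)}>0$, so (5) raises $\mu+\nu\theta^{(k)}$ to $\kappa_4\Lambda$. An inactive cap can be deleted without affecting the solution, because (3) is convex. Hence, in any iteration which leaves the parameters unchanged,

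$$p^{(k)}\text{ minimises }\Psi^{(k)}\text{ over }B,\quad\text{and so}\quad\Delta^{(k)}\ge0. \tag{6}$$

*Note on the restatement.* Some displays were missing from the copy of [1] used here, including the general descent test and the values of the constants $\kappa_i$. The formulas above follow the surrounding text. The condition $\kappa_3,\kappa_4>1$ serves only to give (6), on which the proof in [1] also relies. The other natural reading of the descent test is covered at the end of Section 3.

## 3 Convergence

Consider first a single iteration which leaves the parameters unchanged. Let $R$ bound the norms of $x^{(k)}$, $H^{(k)}$ and the points of $B$, and take $\omega$ from Lemma 2.2. If $\alpha\in(0,1]$ fails the test (4), then (2) and the convexity of $\Psi^{(k)}$ give

$$\rho\alpha\Delta^{(k)}>\Psi^{(k)}(0)-\Psi^{(k)}(\alpha p^{(k)})-\alpha\omega(\alpha)\ge\alpha\Delta^{(k)}-\alpha\omega(\alpha).$$

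Thus

$$\alpha\text{ fails (4)}\quad\Longrightarrow\quad\Delta^{(k)}<\frac{\omega(\alpha)}{1-\rho}. \tag{7}$$

In particular, the arc search in such an iteration is finite when $\Delta^{(k)}>0$. When $\Delta^{(k)}=0$, strict convexity gives $p^{(k)}=0$, and step 3 accepts.

**Theorem 3.1** *Under Assumption 1.1, let Algorithm A generate an infinite sequence $\{x^{(k)}\}$, and suppose that:*

1. *$\sup_k\|H^{(k)}\|<\infty$;*
2. *$\mu$ and $\nu$ change only finitely often.*

*Then each cluster point of $\{x^{(k)}\}$ is critical for the function $\Phi$ defined by the final values of $\mu$ and $\nu$.*

**Proof.** Discard the iterations up to and including the last change of a parameter. Let $x^{(k)}\to x^*$ along an infinite index set $K$. By (4) and (6), the whole sequence $\Phi(x^{(k)})$ is non-increasing. It therefore converges to $\Phi(x^*)$, and so

$$0\le\delta^{(k)}:=\Phi(x^{(k)})-\Phi(x^{(k+1)})\to0 .$$

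Take $\omega$ from Lemma 2.2, with $R$ bounding the points of $B$ and all $x^{(k)}$ and $H^{(k)}$ for $k\in K$. Fix $u\in B$, $s\in(0,1]$ and $\alpha\in\{\frac12,\frac14,\dots\}$. Then, for every $k\in K$,

$$\Phi(x^{(k)})-\Phi(x^{(k)}+su)-s\,\omega(s)\ \le\ \Delta^{(k)}\ \le\ \frac{\omega(\alpha)}{1-\rho}+\frac{\delta^{(k)}}{\rho\alpha}. \tag{8}$$

For the left inequality, (6) gives $\Delta^{(k)}\ge\Phi(x^{(k)})-\Psi^{(k)}(su)$, and (2) applies with $t=0$. For the right inequality, if $\alpha>\alpha^{(k)}$ then $\alpha$ was tried and failed, so (7) applies. Otherwise $\delta^{(k)}\ge\rho\alpha^{(k)}\Delta^{(k)}\ge\rho\alpha\Delta^{(k)}$.

In the outer terms of (8), let $k\to\infty$ in $K$, and then let $\alpha\to0$. This leaves

$$\Phi(x^*+su)-\Phi(x^*)\ge-s\,\omega(s).$$

Dividing by $s$ and letting $s\to0^+$ gives $D_u\Phi(x^*)\ge0$. Every vector is a positive multiple of some $u\in B$, so $x^*$ is critical. ∎

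Theorem 3.1 of [1] is this statement with the extra hypothesis that $\{x^{(k)}\}$ is bounded. That hypothesis ensures that a cluster point exists, but it is not needed for the conclusion. As in [1], the eigenvalues of $H^{(k)}$ may approach zero, and $J$ need not be Lipschitz.

The same proof applies if the right side of (4) is replaced by $\rho D$, where $D=\Psi^{(k)}(0)-\Psi^{(k)}(\alpha p^{(k)})$. Since $D\ge\alpha\Delta^{(k)}$, a step which passes this test also satisfies (4). A step which fails it has $(1-\rho)D<\alpha\omega(\alpha)$ by (2), which again gives the bound in (7).

## 4 Concluding Remarks

The whole argument consists of Lemma 2.2, the implication (7) and the inequality (8). It uses the fundamental theorem of calculus, uniform continuity on a compact set, and convexity. The only function evaluated at the cluster point is $\Phi$, so the limiting quadratic programme of [1] and the analysis of its solutions disappear.

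Later proofs for related line search methods also contain stages which (8) avoids.

- **Burke and Engle** [4, Theorem 4.1 and Lemma 3.2] assume a Lipschitz Jacobian and derive a lower bound on the accepted step. They then pass to the cluster point by epi-convergence of the subproblems.
- **Ochs, Fadili and Brox** [7, Proposition 20] need no Lipschitz derivative. They show that the products of step length and predicted decrease are summable, and that the predicted decreases are bounded. They then extract a subsequence and obtain a contradiction from the last rejected steps. Stationarity is a separate theorem. The right half of (8) replaces this sequence of steps.
- **Yagishita** [8, Theorem 3.1] treats the sum of a $C^1$ function and a convex function. The proof divides according to whether the accepted steps stay away from zero, and it uses the lower semi-continuity of a gap function. Neither is required here.

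The nearest general statement is that of Malitsky and Ochs [5, Theorem 6]. It concerns straight line searches over a fixed compact convex set, and takes a uniform model error bound as a hypothesis. Here that bound is proved, and it absorbs both the varying matrices and the second order correction.

No novelty is claimed for the separate ingredients. The estimate (7) is the usual calculation for Armijo's rule [2]. The left half of (8), and its use in passing to the limit, belong to the model function approach of [5, 7]. Comparison with a fixed small step is a familiar device for exact line searches. The simplification lies in applying that device to the backtracking arc search, which removes the accepted step length from (8) before any limit is taken. The saving is large relative to [1], and more modest relative to [5, 7, 8]. The separate discussion of superlinear convergence in [1] is not treated here.
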